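\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\eps}{\boldsymbol\varepsilon}
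\newcommand{\E}{\mathbb E}
\newcommand{\ML}{{\rm ML}}
\newcommand{\GN}{{\rm GN}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\LARGE\bf A Short Proof of One-Step Efficiency\\ in Range-Based Planar Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pose of a planar rigid body can be estimated from $n$ ranges between tags on the body and anchors around it. A theorem of Jiang et al.\ says that one Gauss-Newton step takes any $\sqrt n$-consistent estimate to within $o_p(1/\sqrt n)$ of the maximum likelihood estimate, and they show that both are asymptotically efficient. We give a short, self-contained proof from two observations: the ranges separate every pose from the true one at a linear rate, and the noise in the gradient is an average of one-dimensional random walks. No separate consistency argument, second derivative of a range, or likelihood limit theorem is needed. We assume independent Gaussian noise with variances bounded above and below, a fixed set of at least two distinct tags, and a limiting anchor distribution that is not carried by a line and has no atom at a true tag position. The condition on atoms is absent from the original statement, which we show to be false without it.
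\end{abstract}

\section{INTRODUCTION}
\subsection{Background}
Ultra-wideband radios measure the distances between tags on a robot and anchors at known sites. Recovering the robot's position and orientation from these distances is called rigid body localization~\cite{chepuri}. The maximum likelihood (ML) problem is nonconvex, so a practical approach is to compute a rough estimate and correct it locally.

For the planar problem, Jiang et al.~\cite{jiang} give this approach a guarantee. Their main result, Theorem~1 of~\cite{jiang}, says that a single Gauss-Newton (GN) step from a $\sqrt n$-consistent estimate reproduces the global ML estimate up to $o_p(1/\sqrt n)$. Their Theorem~4 adds that both estimates attain the Cram\'er-Rao lower bound (CRLB) asymptotically. This paper proves the two results by one elementary argument.

\subsection{Related Work on Two-Step Estimation}
Two-step estimation is classical; see Hartley and Booker~\cite{hartley} for nonlinear regression and \cite[Sec.~5.7]{vdv} for the one-step method associated with Le Cam. The work~\cite{zeng1} applies it to locating one point from ranges, with bounded anchors that stay away from the target. The work~\cite{zeng2} treats range differences. Both quote the one-step property from general estimation theory.

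Most of the effort in~\cite{jiang} goes into the ML estimate. Its Appendix~G identifies the limit of the objective using Jennrich's theory~\cite{jennrich}. It then obtains consistency from subsequences of the minimizers, which are taken to be bounded, and invokes Crowder's theorem on constrained ML estimation~\cite{crowder} for the limit law. With the resulting rate, its Appendix~B expands the first-order condition and argues that the terms containing Hessians of the ranges vanish.

We borrow several ideas. Deriving a rate by comparing the objective at its minimizer and at the truth is standard in least squares~\cite{geer,pollard}, and so is completing the square to find the leading term~\cite[Thm.~5.23]{vdv}. Those works control the noise by entropy bounds. We use instead the Cauchy-Crofton representation of length as an average of projections. Hertrich et al.~\cite{hertrich} combine this representation with sorting to \emph{compute} gradients of sums of distances, and we use the same device to \emph{bound} them. Related uniform bounds for i.i.d.\ points are known from empirical process theory~\cite{koltchinskii,gnettner}. Lastly, our Lemma~\ref{lem:sep} is a quantitative form of the perpendicular bisector argument in~\cite{jiang,zeng1}.

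\subsection{Contributions}
Under the noise and geometry assumptions of Section~\ref{sec:ass}, this paper provides the following.
\begin{itemize}
\item[(i)] Two elementary bounds, one geometric and one probabilistic, that hold on the whole unbounded pose space. Together they give the $\sqrt n$ rate of the global ML estimate in one line.
\item[(ii)] A proof of the one-step theorem and of asymptotic efficiency that uses only first derivatives of the ranges. The anchors may be unbounded and may come arbitrarily close to the tags.
\item[(iii)] A counterexample showing that our one additional geometric condition, that the limiting anchor distribution has no atom at a true tag position, cannot be dropped.
\end{itemize}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states the one-step theorem and the lemmas behind it, and Section~\ref{sec:eff} treats efficiency. Section~\ref{sec:disc} discusses the argument and Section~\ref{sec:conc} concludes. Appendices~\ref{app:sep}--\ref{app:main} contain the entire proof of the main theorem.

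\textbf{Notations:} Bold letters denote column vectors and matrices, and $(\bv_1,\bv_2)$ stacks two vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A superscript $o$ marks a true value. We write $O_p(1)$ for bounded in probability and $o_p(1)$ for tending to zero in probability. An estimate is $\sqrt n$-consistent if its error is $O_p(1/\sqrt n)$. We set $\bu(\bv)=\bv/\|\bv\|$, with the conventions $\bu(\mathbf 0)=\mathbf 0$, $\sgn 0=0$, and $\delta/0=\infty$ for $\delta>0$.

\section{Planar Pose Estimation from Ranges}\label{sec:model}
\subsection{Measurement Model}
The body carries $N$ tags with local coordinates $\bs_1,\dots,\bs_N\in\mathbb R^2$. At the pose $\bx=(\theta,\bt)\in\mathbb R^3$, tag $i$ is located at
\[
\bp_i(\bx)=\bR(\theta)\bs_i+\bt,
\]
where $\bR(\theta)$ is the rotation through $\theta$. Its true position is $\bq_i=\bp_i(\bx^o)$. The anchors are $\ba_1,\dots,\ba_M\in\mathbb R^2$, and a site is listed once for each round of ranging. As in the theorems of~\cite{jiang}, all devices are at one height, and we observe
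\[
d_{im}=\|\bq_i-\ba_m\|+r_{im}.
\]
There are $n=NM$ measurements. The tags are fixed and $M\to\infty$.

\subsection{Assumptions}\label{sec:ass}
\begin{assumption}\label{as:noise}
The noises $r_{im}\sim\mathcal N(0,\sigma_{im}^2)$ are independent. The $\sigma_{im}$ are known and lie in a fixed interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:anchor}
The empirical distribution of $\ba_1,\dots,\ba_M$ converges weakly to a probability measure $\mu$, and every line has $\mu$-measure less than one.
\end{assumption}
\begin{assumption}\label{as:tag}
Two of the tags are distinct, say $\bs_1\neq\bs_2$.
\end{assumption}
\begin{assumption}\label{as:atom}
$\mu(\{\bq_i\})=0$ for every $i$.
\end{assumption}
\begin{remark}
Assumption~\ref{as:noise} covers both noise settings of~\cite{jiang}: a common variance, and one variance per tag-site pair under repeated ranging. Assumption~\ref{as:anchor} combines Assumptions~3 and~5 there, and Assumption~\ref{as:tag} is weaker than Assumption~4 there. Assumption~\ref{as:atom} is not stated in~\cite{jiang}, although the derivatives and the CRLB in that paper divide by the tag-anchor distances. Appendix~\ref{app:counter} shows that the theorem can fail without it.
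\end{remark}
\begin{example}
Repeated ranging from finitely many sites satisfies Assumptions~\ref{as:anchor} and~\ref{as:atom} when the sites are not collinear and none is a true tag position.
\end{example}
\begin{example}
Almost every sequence of anchors drawn independently from a density on the plane satisfies both assumptions. The density may be positive at the tags.
\end{example}

\subsection{Maximum Likelihood and Gauss-Newton Estimates}
Let $\bd$, $\bff(\bx)$ and $\eps$ be the vectors in $\mathbb R^n$ with entries $d_{im}/\sigma_{im}$, $\|\bp_i(\bx)-\ba_m\|/\sigma_{im}$ and $r_{im}/\sigma_{im}$. Then $\bd=\bff(\bx^o)+\eps$ and $\eps\sim\mathcal N(\mathbf 0,\mathbf I_n)$. The estimate $\hat\bx_\ML$ is any measurable solution of
\[
\textbf{(ML)}\qquad\min_{\bx\in\mathbb R^3}\ Q(\bx),\qquad Q(\bx)=\|\bd-\bff(\bx)\|^2 .
\]
The minimum exists because $Q$ is continuous, periodic in $\theta$, and tends to infinity with $\|\bt\|$.

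Let $\bB_i(\bx)=[\bR'(\theta)\bs_i,\ \mathbf I_2]$ be the Jacobian of $\bp_i$. Let $\bJ(\bx)$ be the $n\times3$ matrix with rows
\[
\sigma_{im}^{-1}\,\bu(\bp_i(\bx)-\ba_m)^\top\bB_i(\bx).
\]
It is defined everywhere, and it is the Jacobian of $\bff$ wherever no tag meets an anchor. One GN step from $\hat\bx$, with $\bJ=\bJ(\hat\bx)$, gives
\begin{equation}\label{eq:gn}
\textbf{(GN)}\qquad\hat\bx_\GN=\hat\bx+(\bJ^\top\bJ)^{-1}\bJ^\top\big(\bd-\bff(\hat\bx)\big).
\end{equation}
If $\bJ^\top\bJ$ is singular, we set $\hat\bx_\GN=\hat\bx$.

Adding a multiple of $2\pi$ to an angle changes none of these poses. We therefore represent $\hat\bx$ and $\hat\bx_\ML$ in
\[
\mathcal X=[\theta^o-\pi,\theta^o+\pi]\times\mathbb R^2 .
\]
On $\mathcal X$, the quantities $|\theta-\theta^o|$ and $\|\bR(\theta)-\bR^o\|=2|\sin\frac{\theta-\theta^o}2|$ are within a factor $\pi/2$ of each other. Hence $\hat\bx$ is $\sqrt n$-consistent exactly when $(\bR(\hat\theta),\hat\bt)$ is.

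\section{The One-Step Theorem}\label{sec:main}
We compare both estimates with the least squares solution of the model linearized at the truth. Put
\[
\bJ_o=\bJ(\bx^o),\qquad\bF=\bJ_o^\top\bJ_o,\qquad\bh^*=\bF^{-1}\bJ_o^\top\eps .
\]
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:atom} hold, and let $\hat\bx$ be any $\sqrt n$-consistent estimate. For large $n$, the eigenvalues of $\bF/n$ lie between two positive constants. Moreover,
\begin{align}
\hat\bx_\ML-\bx^o&=\bh^*+o_p(1/\sqrt n),\label{eq:ml}\\
\hat\bx_\GN-\bx^o&=\bh^*+o_p(1/\sqrt n).\label{eq:one}
\end{align}
In particular, the corresponding rotations and translations satisfy
\[
\hat\bR_\GN-\hat\bR_\ML=o_p(1/\sqrt n),\quad\hat\bt_\GN-\hat\bt_\ML=o_p(1/\sqrt n).
\]
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the lemmas below.

\begin{remark}
We use two textbook facts~\cite{durrett}. The first is the portmanteau theorem: if $\mu_M\to\mu$ weakly, then integrals of bounded continuous functions converge, and $\liminf\mu_M(G)\ge\mu(G)$ for open sets $G$. The second is Doob's inequality: the partial sums $S_j$ of independent, centered, square-integrable variables satisfy $\E\max_{j\le k}S_j^2\le4\E S_k^2$.
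\end{remark}

\subsection{Global Separation of Poses}
Two points are at the same range from an anchor only if the anchor lies on their perpendicular bisector. A fixed fraction of the anchors keeps away from any given line, and this yields a linear lower bound.
\begin{lemma}\label{lem:sep}
Under Assumptions~\ref{as:noise}--\ref{as:tag}, there is $c>0$ such that, for all large $n$ and all $\bx\in\mathcal X$,
\[
\|\bff(\bx)-\bff(\bx^o)\|\ge c\sqrt n\,\|\bx-\bx^o\| .
\]
\end{lemma}

See Appendix~\ref{app:sep} for the proof.

\subsection{The Noise as an Average of Random Walks}
The estimates depend on the noise, so we must bound $\bJ(\bx)^\top\eps$ uniformly in $\bx$. This vector is built from randomly weighted sums of unit vectors. If $\bw$ is uniform on the unit circle, then
\begin{equation}\label{eq:crofton}
\bu(\bv)=\tfrac\pi2\,\E_\bw\big[\sgn(\bw^\top\bv)\,\bw\big]\quad\text{for all }\bv\in\mathbb R^2 .
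\end{equation}
Indeed, the component orthogonal to $\bv$ vanishes by symmetry, and the mean of $|\cos|$ is $2/\pi$. For fixed $\bw$, sorting the anchors along $\bw$ turns a weighted sum of signs into a random walk.

\begin{lemma}\label{lem:walk}
Let $\ba_1,\dots,\ba_M,\bq$ be arbitrary points of the plane. Let $\xi_1,\dots,\xi_M$ be independent and centered, with variances at most $\beta^2$, and put $\bg(\bp)=\sum_m\xi_m\bu(\bp-\ba_m)$. For $0<\delta\le\infty$,
\[
\E\sup_{\|\bp-\bq\|\le\delta}\|\bg(\bp)-\bg(\bq)\|\le4\pi\beta\sqrt{\kappa(\bq,\delta)},
\]
where $\kappa(\bq,\delta)=\sum_m\min\{1,\delta/\|\ba_m-\bq\|\}$.
\end{lemma}

Applying this with $\delta=\infty$ and with a small $\delta$ gives the noise bounds we need.

\begin{lemma}\label{lem:jac}
Let $\mathcal U_n=\{\bx:\|\bx-\bx^o\|\le n^{-1/4}\}$. Under Assumptions~\ref{as:noise}, \ref{as:anchor} and~\ref{as:atom},
\begin{subequations}\label{eq:jac}
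\begin{align}
\sup_{\bx\in\mathbb R^3}\|\bJ(\bx)^\top\eps\|&=O_p(\sqrt n),\label{eq:ja}\\
\sup_{\bx\in\mathcal U_n}\|(\bJ(\bx)-\bJ_o)^\top\eps\|&=o_p(\sqrt n),\label{eq:jb}\\
\sup_{\bx\in\mathcal U_n}\|\bJ(\bx)-\bJ_o\|&=o(\sqrt n).\label{eq:jc}
\end{align}
\end{subequations}
\end{lemma}

Appendices~\ref{app:walk} and~\ref{app:jac} prove these two lemmas.

\section{Asymptotic Efficiency}\label{sec:eff}
\subsection{Attaining the Cram\'er-Rao Lower Bound}
The matrix $\bF$ is the Fisher information for $\bx$. By our convention, a measurement with $\ba_m=\bq_i$ contributes zero to it. The vector $\bh^*$ has exactly the law $\mathcal N(\mathbf 0,\bF^{-1})$, so efficiency follows without a central limit theorem.

The work~\cite{jiang} uses the coordinates $\Theta(\bx)=({\rm vec}\,\bR(\theta),\bt)\in\mathbb R^6$. Let $\bD$ be the Jacobian of $\Theta$ at $\bx^o$. The columns of $\bU=\bD\,{\rm diag}(1/\sqrt2,1,1)$ are an orthonormal basis of the tangent space of ${\rm SO}(2)\times\mathbb R^2$. If $\bF_\Theta$ is the information for an unconstrained $\Theta$, the chain rule gives $\bF=\bD^\top\bF_\Theta\bD$. The constrained bound is therefore
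\[
{\rm CRLB}=\bU(\bU^\top\bF_\Theta\bU)^{-1}\bU^\top=\bD\bF^{-1}\bD^\top .
\]
It has rank three, so ${\rm CRLB}^{-1/2}$ means the square root of its pseudoinverse. The identity on the tangent space is $\bU\bU^\top$.

\begin{theorem}\label{thm:eff}
Under the hypotheses of Theorem~\ref{thm:main}, both $\tilde\bx=\hat\bx_\ML$ and $\tilde\bx=\hat\bx_\GN$ satisfy
\begin{align*}
\bF^{1/2}(\tilde\bx-\bx^o)&\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I_3),\\
{\rm CRLB}^{-1/2}\big(\Theta(\tilde\bx)-\Theta(\bx^o)\big)&\xrightarrow{D}\mathcal N(\mathbf 0,\bU\bU^\top).
\end{align*}
\end{theorem}

See Appendix~\ref{app:eff} for the proof.

\subsection{A Closed-Form Initial Estimate}
For completeness, we check that the unconstrained least squares (ULS) estimate of~\cite{jiang} is a valid starting point. For $\bz=(y_1,y_2,\bt)\in\mathbb R^4$, define matrices $\bP_i$ by
\begin{equation}\label{eq:P}
\bP_i\bz=\begin{bmatrix}y_2&-y_1\\y_1&y_2\end{bmatrix}\bs_i+\bt .
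\end{equation}
Thus $\bp_i(\bx)=\bP_i\bz(\bx)$, where $\bz(\bx)=(\sin\theta,\cos\theta,\bt)$. Let $\bar\ba$ be the mean of the anchors. Let $\bH$ have rows $-2(\ba_m-\bar\ba)^\top\bP_i$, and let $\mathbf b$ have entries $d_{im}^2-\|\ba_m\|^2-\sigma_{im}^2$. The estimate is
\[
\textbf{(ULS)}\qquad\hat\bz=(\bH^\top\bH)^{-1}\bH^\top\mathbf b .
\]
Projecting $(\hat y_1,\hat y_2)$ onto the unit circle gives a pose. One GN step from that pose gives the GN-ULS estimate.

\begin{theorem}\label{thm:uls}
Suppose that Assumptions~\ref{as:noise}--\ref{as:tag} hold and $\sum_{m\le M}\|\ba_m\|^4=O(M)$. Then the projected ULS estimate is $\sqrt n$-consistent. If Assumption~\ref{as:atom} also holds, Theorems~\ref{thm:main} and~\ref{thm:eff} apply to GN-ULS.
\end{theorem}

The proof, in Appendix~\ref{app:uls}, follows the outline in~\cite{jiang}.

\begin{remark}
The moment condition concerns only this initial estimate. It holds for bounded anchors, which~\cite{jiang} uses implicitly when applying the Helly-Bray theorem to $\bH^\top\bH/n$. With no condition on distant anchors, $\hat\bz$ can be inconsistent (Appendix~\ref{app:counter}).
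\end{remark}

\section{Discussions}\label{sec:disc}
\subsection{Where the Proof Becomes Shorter}
The main saving is that Lemma~\ref{lem:sep} and~\eqref{eq:ja} are global. The single inequality~\eqref{eq:rate} then gives the rate of the ML estimate. It replaces the limiting objective, uniform convergence, the subsequence argument, and the appeal to~\cite{crowder}. Lemma~\ref{lem:sep} also gives the nondegeneracy of $\bF/n$.

The second saving is that the lemma behind the global noise bound also gives the local one. The Hessian of a range, which is unbounded near its anchor, never appears. This is why the anchors need not be separated from the tags.

\subsection{Unequal Heights}
Theorems~\ref{thm:main} and~\ref{thm:eff} also hold with known, uniformly bounded height differences $\Delta h_{im}$. Regard tag $i$ as $(\bp_i,0)\in\mathbb R^3$ and its anchors as $(\ba_m,\Delta h_{im})$. Differences of squared ranges are unchanged, so Appendix~\ref{app:sep} applies with $K$ bounding the spatial distances. For $\bw$ uniform on the sphere, $\bw^\top\bv$ is uniform on $[-\|\bv\|,\|\bv\|]$. Hence \eqref{eq:crofton} holds with $2$ in place of $\pi/2$, and Lemma~\ref{lem:walk} with $16$ in place of $4\pi$. The heights can only decrease $\kappa$, and the remaining steps are the same.

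\section{Conclusion and Future Work}\label{sec:conc}
Under Assumptions~\ref{as:noise}--\ref{as:atom}, the global ML estimate and a GN step from any $\sqrt n$-consistent estimate share one Gaussian leading term. A bisector estimate and a maximal inequality for random walks suffice to show this. Both have explicit constants, so finite-sample guarantees are a natural next step. We have not treated a growing number of tags, or the limit law when $\mu$ has an atom at a tag.

\useRomanappendicesfalse
\appendices
\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
\begin{proof}
The support of $\mu$ contains the vertices of a nondegenerate triangle. Let $4\eta>0$ be the width of the narrowest strip containing this triangle. Every line is then at distance at least $2\eta$ from some vertex. The open disks of radius $\eta$ about the vertices have positive $\mu$-measure. By the portmanteau theorem, there are $\gamma,K>0$ such that the following holds for all large $M$.
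\begin{itemize}
\item[$(*)$] For every line, at least $\gamma M$ anchors are at distance at least $\eta$ from the line and at most $K$ from every $\bq_i$.
\end{itemize}

Let $\ell=\|\bp-\bq_i\|>0$, and apply $(*)$ to the perpendicular bisector $\mathcal L$ of $\bp$ and $\bq_i$. For each anchor $\ba$ that it provides, the difference $\Delta=\big|\|\bp-\ba\|-\|\bq_i-\ba\|\big|$ satisfies
\[
\Delta=\frac{2\ell\,{\rm dist}(\ba,\mathcal L)}{\|\bp-\ba\|+\|\bq_i-\ba\|}\ge\frac{2\eta\ell}{\ell+2K},\qquad\Delta\ge\ell-2K .
\]
Use the first bound if $\ell\le4K$ and the second otherwise. This gives $\Delta\ge c_1\ell$ with $c_1=\min\{\eta/(3K),1/2\}$, and so
\begin{equation}\label{eq:tags}
\|\bff(\bx)-\bff(\bx^o)\|^2\ge\frac{\gamma c_1^2M}{\overline\sigma^2}\sum_i\|\bp_i(\bx)-\bq_i\|^2 .
\end{equation}

By~\eqref{eq:P}, $\|\bP_1\bz-\bP_2\bz\|=\|(y_1,y_2)\|\,\|\bs_1-\bs_2\|$. Thus $\bP_1\bz=\bP_2\bz=\mathbf 0$ forces $\bz=\mathbf 0$, and for some $c_2>0$,
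\begin{equation}\label{eq:inj}
\textstyle\sum_i\|\bP_i\bz\|^2\ge c_2\|\bz\|^2\quad\text{for all }\bz\in\mathbb R^4 .
\end{equation}
Take $\bz=\bz(\bx)-\bz(\bx^o)$, whose norm is at least $\frac2\pi\|\bx-\bx^o\|$ on $\mathcal X$, and substitute into~\eqref{eq:tags}.
\end{proof}

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
\begin{proof}
Fix a unit vector $\bw$. If $\|\bp-\bq\|\le\delta$, the signs of $\bw^\top(\bp-\ba_m)$ and $\bw^\top(\bq-\ba_m)$ can differ only for anchors in the strip $|\bw^\top(\ba_m-\bq)|\le\delta$. Let $k=k(\bw)$ be the number of these anchors. Sort them by $\bw^\top\ba_m$, breaking ties by index, and let $S_0=0,S_1,\dots,S_k$ be the partial sums of their $\xi_m$. For every real $\tau$,
\[
\sum_{m\text{ in the strip}}\xi_m\sgn(\tau-\bw^\top\ba_m)=S_j+S_l-S_k,
\]
where $j$ and $l$ count the anchors in the strip with $\bw^\top\ba_m<\tau$ and $\bw^\top\ba_m\le\tau$, respectively. The values at $\tau=\bw^\top\bp$ and $\tau=\bw^\top\bq$ thus differ by at most $4\max_j|S_j|$. By~\eqref{eq:crofton},
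\[
\sup_{\|\bp-\bq\|\le\delta}\|\bg(\bp)-\bg(\bq)\|\le2\pi\,\E_\bw\max_j|S_j| .
\]
The ordering does not depend on the $\xi_m$, so Doob's inequality gives $\E\max_j|S_j|\le2\beta\sqrt{k(\bw)}$ for each $\bw$. By Fubini's theorem and Jensen's inequality, the expected supremum is at most $4\pi\beta\sqrt{\E_\bw k}$.

Finally, put $\alpha_m=\min\{1,\delta/\|\ba_m-\bq\|\}$. Anchor $m$ lies in the strip with probability $\frac2\pi\arcsin\alpha_m\le\alpha_m$. Hence $\E_\bw k\le\kappa(\bq,\delta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:jac}}\label{app:jac}
\begin{proof}
Let $L=1+\max_i\|\bs_i\|$ and $\delta_n=Ln^{-1/4}$. We have $\|\bB_i\|\le L$ everywhere. On $\mathcal U_n$, both $\|\bp_i(\bx)-\bq_i\|$ and $\|\bB_i(\bx)-\bB_i(\bx^o)\|$ are at most $\delta_n$.

For fixed $\delta>0$, weak convergence gives
\[
\kappa(\bq_i,\delta)/M\to\int\min\{1,\delta/\|\ba-\bq_i\|\}\,d\mu(\ba).
\]
As $\delta\downarrow0$, the integral decreases to $\mu(\{\bq_i\})=0$. Since $\kappa$ is nondecreasing in $\delta$, it follows that
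\begin{equation}\label{eq:kappa}
\kappa(\bq_i,\delta_n)=o(n).
\end{equation}

Put $\bg_i(\bp)=\sum_m(r_{im}/\sigma_{im}^2)\,\bu(\bp-\ba_m)$, so that
\[
\bJ(\bx)^\top\eps=\textstyle\sum_i\bB_i(\bx)^\top\bg_i(\bp_i(\bx)).
\]
Independence gives $\E\|\bg_i(\bq_i)\|^2\le M/\underline\sigma^2$. Together with Lemma~\ref{lem:walk} for $\beta=1/\underline\sigma$ and $\delta=\infty$, this proves~\eqref{eq:ja}.

On $\mathcal U_n$, the norm of $(\bJ(\bx)-\bJ_o)^\top\eps$ is at most
\[
\sum_i\Big(L\sup_{\|\bp-\bq_i\|\le\delta_n}\|\bg_i(\bp)-\bg_i(\bq_i)\|+\delta_n\|\bg_i(\bq_i)\|\Big).
\]
By Lemma~\ref{lem:walk} and~\eqref{eq:kappa}, this has expectation $o(\sqrt n)$, which proves~\eqref{eq:jb}.

The triangle inequality gives $\|\bu(\bv')-\bu(\bv)\|\le2\|\bv'-\bv\|/\|\bv\|$ for $\bv\ne\mathbf 0$, and the left side never exceeds $2$. On $\mathcal U_n$, row $(i,m)$ of $\bJ(\bx)-\bJ_o$ therefore has norm at most
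\[
\big(2L\min\{1,\delta_n/\|\ba_m-\bq_i\|\}+\delta_n\big)/\underline\sigma .
\]
By~\eqref{eq:kappa}, the squares of these bounds sum to $o(n)$. This proves~\eqref{eq:jc}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For a pose $\bx$, write $\bh=\bx-\bx^o$ and $\bar\bJ=\int_0^1\bJ(\bx^o+\tau\bh)\,d\tau$. Then
\begin{equation}\label{eq:mean}
\bff(\bx)-\bff(\bx^o)=\bar\bJ\bh,\qquad\bd-\bff(\bx)=\eps-\bar\bJ\bh .
\end{equation}
This holds even if a tag crosses an anchor along the way. To see it, replace $\|\bv\|$ by $\sqrt{\|\bv\|^2+\lambda}$, whose gradient tends boundedly to $\bu(\bv)$ at every $\bv$ as $\lambda\downarrow0$. Since $\bar\bJ$ is an average, the bounds~\eqref{eq:jac} also hold with $\bar\bJ$ in place of $\bJ(\bx)$.

\textbf{Information.} On $\mathcal U_n$, Lemma~\ref{lem:sep}, \eqref{eq:mean} and~\eqref{eq:jc} give $\|\bJ_o\bh\|\ge(c-o(1))\sqrt n\|\bh\|$. By scaling, this holds for all $\bh$. The rows of $\bJ_o$ are bounded, so $\|\bJ_o\|=O(\sqrt n)$. This proves the claim about $\bF$. As $\bh^*$ is centered with covariance $\bF^{-1}$, we get $\bh^*=O_p(1/\sqrt n)$.

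\textbf{Rate of the ML estimate.} At $\bx=\hat\bx_\ML$, the inequality $Q(\bx)\le Q(\bx^o)$ reads $\|\eps-\bar\bJ\bh\|^2\le\|\eps\|^2$. By Lemma~\ref{lem:sep} and~\eqref{eq:ja},
\begin{equation}\label{eq:rate}
c^2n\|\bh\|^2\le\|\bar\bJ\bh\|^2\le2\eps^\top\bar\bJ\bh\le O_p(\sqrt n)\,\|\bh\| .
\end{equation}
Hence $\hat\bx_\ML$ is $\sqrt n$-consistent.

\textbf{Leading term of the ML estimate.} Any random $\bx$ with $\bh=O_p(1/\sqrt n)$ lies in $\mathcal U_n$ with probability tending to one. For such $\bx$, put $\boldsymbol\rho=(\bar\bJ-\bJ_o)\bh$. By \eqref{eq:jb} and~\eqref{eq:jc}, both $\eps^\top\boldsymbol\rho$ and $\|\boldsymbol\rho\|$ are $o_p(1)$, while $\|\bJ_o\bh\|=O_p(1)$. Therefore
\begin{align*}
Q(\bx)&=\|\eps-\bJ_o\bh-\boldsymbol\rho\|^2=\|\eps-\bJ_o\bh\|^2+o_p(1)\\
&=\|\eps-\bJ_o\bh^*\|^2+\|\bJ_o(\bh-\bh^*)\|^2+o_p(1),
\end{align*}
because $\eps-\bJ_o\bh^*$ is orthogonal to the columns of $\bJ_o$. Apply this to both sides of $Q(\hat\bx_\ML)\le Q(\bx^o+\bh^*)$. We obtain $\|\bJ_o(\hat\bx_\ML-\bx^o-\bh^*)\|^2=o_p(1)$, which gives~\eqref{eq:ml}.

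\textbf{The GN step.} Now take $\bx=\hat\bx$ and $\bJ=\bJ(\hat\bx)$. By~\eqref{eq:jc}, $\|\bJ-\bar\bJ\|=o_p(\sqrt n)$ and $\bJ^\top\bJ=\bF+o_p(n)$. In particular, $\bJ^\top\bJ$ is invertible with probability tending to one. Substituting \eqref{eq:mean} into~\eqref{eq:gn} and using~\eqref{eq:jb},
\begin{align*}
\hat\bx_\GN-\bx^o&=(\bJ^\top\bJ)^{-1}\big(\bJ^\top\eps+\bJ^\top(\bJ-\bar\bJ)\bh\big)\\
&=\big(\bF^{-1}+o_p(1/n)\big)\big(\bJ_o^\top\eps+o_p(\sqrt n)\big)\\
&=\bh^*+o_p(1/\sqrt n).
\end{align*}
This is~\eqref{eq:one}. The last assertion follows by subtracting \eqref{eq:ml}, since $\bR(\cdot)$ is Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
\begin{proof}
We have $\bF^{1/2}\bh^*\sim\mathcal N(\mathbf 0,\mathbf I_3)$ and $\|\bF^{1/2}\|=O(\sqrt n)$, so Theorem~\ref{thm:main} gives the first limit. Since $\Theta$ is smooth,
\[
\Theta(\tilde\bx)-\Theta(\bx^o)=\bD\bh^*+o_p(1/\sqrt n),
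\]
and $\bD\bh^*\sim\mathcal N(\mathbf 0,{\rm CRLB})$. The CRLB has the same range as $\bU$, and its nonzero eigenvalues are of order $1/n$. Multiplying by ${\rm CRLB}^{-1/2}$ gives the second limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:uls}}\label{app:uls}
\begin{proof}
Let $\be$ have entries $e_{im}=2\|\bq_i-\ba_m\|r_{im}+r_{im}^2-\sigma_{im}^2$. These are independent and centered, with variances $O(1+\|\ba_m\|^2)$. Squaring the measurements gives
\[
b_{im}=-2(\ba_m-\bar\ba)^\top\bq_i+\big(\|\bq_i\|^2-2\bar\ba^\top\bq_i\big)+e_{im}.
\]
The middle term does not depend on $m$, so $\bH^\top$ annihilates it. Thus, when $\bH^\top\bH$ is invertible,
\begin{equation}\label{eq:uls}
\hat\bz-\bz(\bx^o)=(\bH^\top\bH)^{-1}\bH^\top\be .
\end{equation}
Applied to lines through $\bar\ba$, property $(*)$ gives $\sum_m((\ba_m-\bar\ba)^\top\bv)^2\ge\gamma\eta^2M\|\bv\|^2$ for all $\bv$. With~\eqref{eq:inj}, this shows that the inverse exists for large $n$ and is $O(1/n)$.

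The moment condition makes $\bar\ba$ bounded, so row $(i,m)$ of $\bH$ has norm $O(1+\|\ba_m\|)$. Hence
\[
\E\|\bH^\top\be\|^2=O\big(\textstyle\sum_m(1+\|\ba_m\|^4)\big)=O(n),
\]
and \eqref{eq:uls} is $O_p(1/\sqrt n)$. Projection onto a closed set containing the true value at most doubles the error.
\end{proof}

\section{Two Counterexamples}\label{app:counter}
\textbf{Theorem~\ref{thm:main} fails without Assumption~\ref{as:atom}.} Use unit noise variances and repeated ranging from finitely many noncollinear sites, one of which is $\bq_1$. With linearly independent $\bs_1,\bs_2$, all the stated assumptions of~\cite{jiang} hold. Fix a unit vector $\bw$, and start from the two $\sqrt n$-consistent sequences $\bx_\pm=\bx^o\pm(0,\bw/n)$. For large $n$, neither places a tag on an anchor.

Put $\bJ_\pm=\bJ(\bx_\pm)$ and $\bF_\pm=\bJ_\pm^\top\bJ_\pm=O(n)$. If $\bJ_\pm\bh=\mathbf 0$, noncollinearity forces $\bB_i(\bx^o)\bh=\mathbf 0$ for all $i$, and then $\bh=\mathbf 0$. So $\bF_\pm$ are positive definite. The two GN outputs differ by a deterministic vector plus $\mathbf A\eps$, where
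\[
\mathbf A=\bF_+^{-1}\bJ_+^\top-\bF_-^{-1}\bJ_-^\top .
\]
For a measurement between tag $1$ and the site $\bq_1$, the rows of $\bJ_\pm$ are $\pm\bv^\top$, where $\bv=\bB_1(\bx^o)^\top\bw$ has norm at least one. The corresponding column of $\mathbf A$ is $(\bF_+^{-1}+\bF_-^{-1})\bv$, whose norm is at least a constant times $1/n$. A fixed fraction of the columns are of this kind, so $\|\mathbf A\|_F^2$ is at least a constant times $1/n$.

Some coordinate of the difference is therefore Gaussian with standard deviation at least a constant times $1/\sqrt n$. The difference is not $o_p(1/\sqrt n)$, even with the angle read modulo $2\pi$. Hence the two outputs cannot both be within $o_p(1/\sqrt n)$ of the ML estimate.

The starting points can be made into estimators that are $\sqrt n$-consistent at every pose. Return $\bx_\pm$ when the projected ULS estimate is within $n^{-1/4}$ of this particular $\bx^o$, and return that estimate otherwise.

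\textbf{ULS needs a condition on distant anchors.} Begin with repeated ranging that satisfies Assumptions~\ref{as:noise}--\ref{as:atom}, with unit variances. Move $\ba_m$ to $(m,0)$ whenever $m$ is a power of two, which leaves $\mu$ unchanged. When $M$ is a power of two, $\|\bH^\top\bH\|=O(M^2)$ and row $(1,M)$ of $\bH$ has norm of order $M$. The coefficient of $e_{1M}$ in~\eqref{eq:uls} then has norm at least a constant times $1/M$. Along these $M$, the variable $e_{1M}/M$ tends in law to $\mathcal N(0,4)$, and it is independent of the other terms. So $\hat\bz$ is not consistent.

\begin{thebibliography}{99}
\bibitem{chepuri} S.~P. Chepuri, G.~Leus, and A.-J. van der Veen, ``Rigid body localization using sensor networks: Position and orientation estimation,'' arXiv:1307.6476, 2013.
\bibitem{jiang} H.~Jiang, W.~Wang, Y.~Shen, X.~Li, X.~Ren, B.~Mu, and J.~Wu, ``Efficient planar pose estimation via UWB measurements,'' arXiv:2209.06779, 2022.
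\bibitem{hartley} H.~O. Hartley and A.~Booker, ``Nonlinear least squares estimation,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp.~638--650, 1965.
\bibitem{vdv} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{zeng1} G.~Zeng, B.~Mu, J.~Chen, Z.~Shi, and J.~Wu, ``Global and asymptotically efficient localization from range measurements,'' arXiv:2203.16951, 2022.
\bibitem{zeng2} G.~Zeng, B.~Mu, L.~Shi, J.~Chen, and J.~Wu, ``Consistent and asymptotically efficient localization from range-difference measurements,'' arXiv:2302.03311, 2023.
\bibitem{jennrich} R.~I. Jennrich, ``Asymptotic properties of non-linear least squares estimators,'' \emph{Ann. Math. Statist.}, vol.~40, no.~2, pp.~633--643, 1969.
\bibitem{crowder} M.~Crowder, ``On constrained maximum likelihood estimation with non-i.i.d.\ observations,'' \emph{Ann. Inst. Statist. Math.}, vol.~36, pp.~239--249, 1984.
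\bibitem{geer} S.~van de Geer, ``Estimating a regression function,'' \emph{Ann. Statist.}, vol.~18, no.~2, pp.~907--924, 1990.
\bibitem{pollard} D.~Pollard and P.~Radchenko, ``Nonlinear least-squares estimation,'' \emph{J. Multivariate Anal.}, vol.~97, no.~2, pp.~548--562, 2006.
\bibitem{hertrich} J.~Hertrich, C.~Wald, F.~Altekr\"uger, and P.~Hagemann, ``Generative sliced MMD flows with Riesz kernels,'' in \emph{Proc. ICLR}, 2024, arXiv:2305.11463.
\bibitem{koltchinskii} V.~I. Koltchinskii, ``M-estimation, convexity and quantiles,'' \emph{Ann. Statist.}, vol.~25, no.~2, pp.~435--477, 1997.
\bibitem{gnettner} F.~Gnettner, H.~Yeon, and P.~Kokoszka, ``Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator,'' arXiv:2607.16092, 2026.
\bibitem{durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.
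\end{thebibliography}
\end{document}
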